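# Limits of RACE Sketches for Kernel Density Estimation with Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A RACE sketch summarizes a dataset by independent rows of hashed counters. Coleman and Shrivastava showed that it estimates densities for LSH kernels in dimension-free space, and proposed that a small collection of such sketches handles every radial kernel. We determine how far this is true, allowing any decoder of the exact counters.

For arbitrary hash families of bounded range and long enough streams, we show that the optimal number of counters is determined by the approximate factorization norm of the kernel. This holds up to polynomial losses and a constant factor in the error $\epsilon$. On spherical data, the lower bound also covers signed random projections and Euclidean $p$-stable hashes with any powers, bandwidths and ranges, under fully random rehashing.

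In these models, the Epanechnikov and triangular kernels need $2^{\Theta(1/\epsilon)}$ counters on long streams once the dimension reaches $1/\epsilon$. A Hölder continuous, polynomially decaying radial kernel has dimension-free sketches of polynomial size exactly when its profile has a bounded analytic extension to a sector. An example shows that the characterization by the factorization norm needs some restriction on the hashes.

## 1 Introduction

The kernel density estimate (KDE) of a dataset $\mathcal D$ at a query $q$ is $K_{\mathcal D}(q)=\frac1{|\mathcal D|}\sum_{x\in\mathcal D}k(x,q)$. The RACE sketch [1] approximates it when $k$ is the collision probability of a locality sensitive hash (LSH). The sketch is mergeable and supports deletions, and its number of counters depends on neither the dimension nor the stream length.

Many common kernels are not collision probabilities. For these, Theorem 4 of [1] informally proposes a linear combination of RACE estimates, and leaves its cost unanalyzed. Showing that the coefficients must be large would not settle the matter. One could change the hashes, or replace the linear combination by sparse recovery, maximum likelihood, or arithmetic on the low-order bits of the counters. We prove lower bounds against all decoders.

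**Formal Description of the Model.** Let $k:X\times Q\to[0,1]$ and $0<\epsilon\le1/4$. A *RACE collection* consists of independent random functions $h_l:X\to[R_l]$ for $l=1,\dots,L$. Their distributions may differ. For a multiset $\mathcal D$, it stores the $m=\sum_lR_l$ counters
$$A(\mathcal D)[l,c]=|\{x\in\mathcal D:h_l(x)=c\}|.$$
A *decoder* is any randomized function of the hashes, the counters and $q$. The collection is *$(\epsilon,N)$-accurate* if some decoder returns $K_{\mathcal D}(q)\pm\epsilon$ with probability at least $2/3$, for each $q$ and each nonempty $\mathcal D$ of size at most $N$. Relative error is a stronger requirement, so our lower bounds apply to it too.

Our main finding is that nonlinear decoding saves at most a polynomial amount in two settings, provided $N$ exceeds a polynomial threshold. Theorem 1 treats *regular* hashes, which include the angular and Euclidean families of [1] on a sphere, with fully random rehashing. There, any decoder can be replaced by a linear one on more repetitions of the same hashes. Theorem 2 treats arbitrary hashes of bounded range.

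### 1.1 Applications

Both applications concern collections that have bounded range or use the two families just named.

**Compactly Supported Kernels.** For the kernel $(1-\|x-q\|^2)_+^s$ with integer $s\ge1$, in high dimension and on long streams, the optimal number of counters is $\exp(\Theta(\epsilon^{-1/s}))$ (Theorem 3). So the informal theorem of [1] fails if "small" means polynomial in $1/\epsilon$, $d$ and $\log N$.

**Kernel Selection.** Theorem 4 identifies the Hölder continuous, polynomially decaying radial kernels that do have dimension-free sketches of polynomial size. Positive definiteness is not required. For example, $\exp(-\|x-q\|^4)$ qualifies.

### 1.2 Related Work

| Method | Size | Comments |
|---|---|---|
| Random sampling | $O(\epsilon^{-2})$ points | Stores data points. |
| Signed Fourier features [2] | $O(\epsilon^{-2})$ features | Needs an integrable spectrum, so $d\le2$. |
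| Combinations of RACE estimates [1] | No bound given | Linear decoder. |
| RACE, any decoder | $2^{\Theta(1/\epsilon)}$ counters | This work. Bounded-range or standard rows, $d\ge1/\epsilon$, $N\ge2^{1/\epsilon}$. |

*Table 1: Estimating the Epanechnikov KDE with additive error $\epsilon$.*

**Hashing and Random Features.** RACE builds on the count estimator of Luo and Shrivastava [3]. Recent work extends LSH to more kernels [4] and random features to indefinite kernels [2]. These constructions do not limit what can be recovered from the counters.

**Factorization Norms.** Approximate factorization norms come from communication complexity [5], and matrix factorizations have recently been used to design turnstile sketches [6]. The closest result to ours is by Edmonds, Nikolov and Ullman [7]. They show that this norm governs linear queries under non-interactive local privacy. Their lower bound relies on the noise that privacy requires, whereas RACE counters are exact. The principle that high approximate degree forces a large norm is due to Razborov [8] and Sherstov [9]. Lemma 6 is a spherical version of it.

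**Linear Sketches.** Li, Nguyen and Woodruff [10] make the encoder of a turnstile algorithm linear, while we do this for the decoder. Gribelyuk et al. [11] use short integer kernel vectors to prove lower bounds for exact integer sketches, and such vectors also appear below. Bounds that hold for all linear sketches cannot imply ours, because the Epanechnikov kernel on the sphere has small linear sketches with dependent rows (Section 5.1). We know of no earlier bound superpolynomial in $1/\epsilon$ for RACE with unrestricted decoding.

## 2 Background

### 2.1 Locality Sensitive Hashing

A signed random projection (SRP) has collision probability $1-\theta/\pi$ at angle $\theta$. The Euclidean $p$-stable hash [12] with bandwidth $\sigma$ has collision probability $\psi(r/\sigma)$ at distance $r$, where $\psi(r)=\mathbb E(1-r|g|)_+$ for a standard normal $g$.

Call a collection *standard* if each row concatenates $p$ independent hashes of one of these types and rehashes the result to $[R_l]$ with a fully random function. SRP rows may omit the rehashing. The power, bandwidth and range are arbitrary and may vary between rows.

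**Definition 1 (Regular Collection).** A collection is *$T$-regular*, for an integer $T\ge1$, if its rows can be divided into *coarse* and *fine* rows with the following properties.

- Any two points of $X$ are joined by a chain of $T$ steps, such that each coarse row separates the two ends of each step with probability at most $1/(100m^3)$.
- There are points $w_1,\dots,w_{n_1}$, with $n_1=400m^4$, on which each fine row is within total variation distance $1/(100m)$ of a uniformly random function.

**Lemma 1 (Standard Collections).** *On any sphere centered at the origin of $\mathbb R^d$, $d\ge2$, every standard collection is $O(m^{16})$-regular.*

*Proof.* Before rehashing, each row has a scale $\Lambda$ such that its collision probability at angle $\theta$ lies between $1-\Lambda\theta$ and $C/(\Lambda\theta)$, for an absolute $C\ge1$. For SRP take $\Lambda=p/\pi$. For the Euclidean hash on a sphere of radius $\rho$, take $\Lambda=p\rho/\sigma$ and use $1-r\le\psi(r)\le1/(1+cr)$.

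Space the $w_i$ equally on a great circle. Some two of them collide before rehashing with probability at most $Cn_1^3/\Lambda$. So rows with $\Lambda\ge\Lambda_0=100Cmn_1^3$ are fine. These rows are all rehashed, since otherwise $2^p\le m$. The remaining rows are coarse for geodesic chains of $\lceil100\pi m^3\Lambda_0\rceil$ steps. ∎

### 2.2 Factorization Norms

Let $\gamma_\epsilon(k)$ be the infimum of $\gamma$ such that there are Hilbert space vectors with
$$\|u_x\|=1,\qquad\|v_q\|\le\gamma,\qquad|k(x,q)-\langle u_x,v_q\rangle|\le\epsilon\quad\text{for all }x,q.$$
By compactness, $\gamma_\epsilon(k)$ is the supremum of its values on finite restrictions. The quantity $\gamma_0$ is a norm. It equals 1 for positive semidefinite kernels with unit diagonal, and $\gamma_0(k)\le\sqrt{\operatorname{rank}k}\,\sup|k|$ [13].

### 2.3 Polynomial Approximation

Let $E_j(F;I)$ be the best uniform error in approximating $F$ on an interval $I$ by polynomials of degree below $j$. We use three classical facts of Jackson and Bernstein [14].

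- If $F^{(s-1)}$ is Lipschitz, then $E_j(F;I)=O(j^{-s})$.
- For integers $s\ge1$, $E_j(t_+^s;[-1,1])=\Theta(j^{-s})$.
- A polynomial of degree $j$ bounded by 1 on $[-1,1]$ is bounded by $\varrho^j$ on the ellipse with foci $\pm1$ and semiaxis sum $\varrho$.

By the last fact, $E_j\le Ce^{-cj}$ gives a bounded analytic extension to an ellipse around $I$. It also shows that a polynomial of degree $j$ bounded by 2 on $[0,1]$ has coefficients of total magnitude $2^{O(j)}$.

## 3 Kernel Density Estimation with a Linear Decoder

We first give the sketch that our lower bounds will match. It is the familiar one-bit Gaussian estimator of an inner product.

> **Algorithm 1.** Input: vectors $u_x,v_q$ as in Section 2.2.
>
> *Pre-processing.* Draw independent standard Gaussian vectors $g_1,\dots,g_L$. Build RACE rows with $h_l(x)=\operatorname{sign}\langle g_l,u_x\rangle$.
>
> *Query.* Return $\displaystyle\frac{\sqrt{\pi/2}}{L|\mathcal D|}\sum_l\langle g_l,v_q\rangle\big(A[l,+]-A[l,-]\big)$.

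**Proposition 1 (Upper Bound).** *There is a collection of $O(1+\gamma_\epsilon(k)^2/\epsilon^2)$ rows of range 2 that is $(2\epsilon,N)$-accurate for every $N$.*

*Proof.* We have $\mathbb E[\langle g,v\rangle\operatorname{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,\langle u,v\rangle$ for unit $u$. So each row gives an estimate with bias at most $\epsilon$ and variance at most $\pi\gamma^2/2$. Apply Chebyshev's inequality. ∎

**Intuition.** If no linear decoder with moderate weights works, then two distributions have different densities but look almost identical to each single row. We must show that they also look alike to all rows together. We sample a dataset from each and add a small number of points with random multiplicities, which we call padding. The padding hides the differences in heavily loaded counters. It cannot hide lightly loaded ones. However, the rows are independent, so a sample almost never falls in two lightly loaded counters. Those counters can therefore be coupled to agree exactly.

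## 4 Theory

Section 4.1 collects the tools. Section 4.2 treats regular collections, Section 4.3 treats arbitrary hashes of bounded range, and Section 4.4 applies both results to radial kernels.

### 4.1 Padding and Coupling

Our hard datasets lie in a finite subset of $X$. We may assume that the decoder sees the hashes only on this subset, since it can resample the rest. We extend $A$ linearly to integer combinations of points. Write $A_l$ for row $l$ and $e_{l,c}$ for the unit vector of counter $(l,c)$. For a distribution $\mu$, let $K_\mu(q)=\mathbb E_{x\sim\mu}k(x,q)$, and let $\mathcal D_\mu$ consist of $n$ independent samples.

A *padding* is a list of points with integer capacities $B_t$. It defines a dataset $G$ in which the entries have independent multiplicities, uniform on $\{1,\dots,B_t\}$. A *move* is an integer vector $\alpha$ indexed by the entries, and its *cost* is $\sum_t|\alpha_t|/B_t$. Shifting one multiplicity at a time gives
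$$\mathrm{TV}(G,G+\alpha)\le\operatorname{cost}(\alpha).\tag{1}$$

**Lemma 2 (Testing).** *Let the collection be $(\epsilon,2n)$-accurate, where $n\ge400/\epsilon^2$, and let $K_\mu(q)-K_\nu(q)>3\epsilon$. For each outcome of the hashes, couple $\mathcal D_\mu$ and $\mathcal D_\nu$ in any way. Let $G$ be a padding with $|G|\le\epsilon n/4$, possibly with a random list, independent of the hashes and samples. Then*
$$\mathbb E\,\mathrm{TV}\big(A(G),\,A(G)+A(\mathcal D_\mu-\mathcal D_\nu)\big)\ge0.3,\tag{2}$$
*where the distance is taken over the multiplicities alone.*

*Proof.* Padding changes the density by at most $\epsilon/4$. By Chebyshev's inequality, so does sampling, with probability at least $0.99$. On $\mathcal D_\mu+G$ the decoder therefore returns $K_\mu(q)\pm1.5\epsilon$ with probability at least $0.66$, and likewise for $\nu$. These intervals are disjoint. Hence $(h,A(\mathcal D_\mu+G))$ and $(h,A(\mathcal D_\nu+G))$ are at distance at least $0.32$. Convexity of total variation gives (2). ∎

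The next lemma is an instance of the duality between two-point tests and linear estimators [15].

**Lemma 3 (Duality).** *Let $X$ be finite, let $z:X\to[Z]$ be random, and let $0<\eta\le1$. Suppose that $\mathbb E\sum_c|\mu(z=c)-\nu(z=c)|\ge\eta$ whenever $K_\mu(q)-K_\nu(q)>4\epsilon$ for some $q$. Then there are weights $|\beta_q(z,c)|\le3/\eta$ with*
$$|k(x,q)-\mathbb E\,\beta_q(z,z(x))|\le2\epsilon\quad\text{for all }x,q.$$
*Moreover, $\gamma_{2\epsilon}(k)\le3\sqrt Z/\eta$.*

*Proof.* Since $0\le k\le1$, the hypothesis gives, for each $q$,
$$\max_{\mu,\nu}\ \min_{|\beta|\le1/\eta}\ \sum_x(\mu-\nu)(x)\big(k(x,q)-\mathbb E\beta(z,z(x))\big)\le4\epsilon.$$
By the minimax theorem, one $\beta$ makes $k(x,q)-\mathbb E\beta(z,z(x))$ vary by at most $4\epsilon$ over $x$. Add the midpoint of its range to $\beta$. This midpoint has magnitude at most $1+1/\eta$. For the factorization, take $u_x(z,c)=\mathbf 1[z(x)=c]$ and $v_q=\beta_q$, with inner product $\mathbb E\sum_c$. ∎

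**Lemma 4 (Coupling).** *Let $z_1,z_2,\dots$ be independent random labelings of a finite set, with at most $\kappa$ labels $(j,c)$ in total. Give each label a weight $\omega(j,c)\ge0$ determined by $z_j$, such that*
$$\sum_j\mathbb E\frac1{\omega(j,z_j(x))}\le\kappa\quad\text{for every }x.\tag{3}$$
*Suppose that $n\ge(300\kappa^2)^3$ and*
$$\Delta(\mu,\nu):=\mathbb E\sum_{j,c}|\mu(z_j=c)-\nu(z_j=c)|\le\frac1{100n}.$$
*Let $\delta(j,c)$ be the count of label $(j,c)$ in $\mathcal D_\mu$ minus its count in $\mathcal D_\nu$. For each outcome of the labelings, the samples can be coupled so that, with overall probability at least $0.97$,*
$$\sum_{j,c}\frac{|\delta(j,c)|}{\omega(j,c)}\le300\kappa n^{5/6},\qquad\text{where }0/0=0.\tag{4}$$

*Proof.* Call a label *rare* if its weight is below $\theta=n^{-2/3}$. Let $r(x)$ be the set of rare labels of $x$. By (3), $\mathbb E|r(x)|\le\kappa\theta$. Independence then gives $\mathbb E|r(x)|(|r(x)|-1)\le(\kappa\theta)^2$.

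The distance between the laws of $r$ under $\mu$ and $\nu$ is at most $\sum_{S\ne\emptyset}|\mu(r=S)-\nu(r=S)|$. For a rare label $a$, we have $\mu(r=\{a\})=\mu(a\in r)-\mu(a\in r,|r|\ge2)$. So the distance is at most
$$\sum_{j,c}|\mu(z_j=c)-\nu(z_j=c)|+\sum_{x:\,|r(x)|\ge2}(\mu+\nu)(x)\,(|r(x)|+1).$$
Its expectation is at most $\Delta+3(\kappa\theta)^2$. Couple each of the $n$ sample pairs independently, maximizing the probability that their sets $r$ agree. Then $\delta$ vanishes on all rare labels, except with probability $n\Delta+3\kappa^2n^{-1/3}\le0.02$.

Given the labelings, the binomial variance bound gives
$$\mathbb E|\delta(j,c)|\le n|\mu(z_j=c)-\nu(z_j=c)|+\sqrt{n\mu(z_j=c)}+\sqrt{n\nu(z_j=c)}.$$
Summing over labels that are not rare, Cauchy–Schwarz and (3) give
$$\mathbb E\sum\frac{\sqrt{\mu(z_j=c)}}{\omega(j,c)}\le\theta^{-1/2}\Big(\kappa\,\mathbb E\sum\frac{\mu(z_j=c)}{\omega(j,c)}\Big)^{1/2}\le\kappa\theta^{-1/2},$$
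and likewise for $\nu$. These labels therefore contribute at most $n\Delta/\theta+2\kappa\sqrt{n/\theta}\le3\kappa n^{5/6}$ to (4) in expectation. Markov's inequality completes the proof. ∎

Say that a vector is *spanned* by a list if it is a combination of the list with coefficients in $\{0,\pm1\}$. The following is the standard counting bound for dissociated sets.

**Lemma 5 (Spanning).** *In any list of vectors in $\{0,1\}^M$, at most $4M^2$ entries are not spanned by the other entries.*

*Proof.* Suppose there are $r$ such entries. Their subset sums are distinct, since an equality would express one of them through the others. Hence $2^r\le(r+1)^M$, so $r\le M\log_2(r+1)\le2M\sqrt r$. ∎

### 4.2 RACE with Regular Hash Families

**Theorem 1 (Linear Decoding).** *There is an absolute constant $C$ with the following property. Let a $T$-regular collection with $m$ counters be $(\epsilon,N)$-accurate, where $N\ge(mT/\epsilon)^C$. Then there are weights $|\beta_q(l,h_l,c)|\le(mT/\epsilon)^C$ such that*
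$$\Big|k(x,q)-\mathbb E\sum_l\beta_q(l,h_l,h_l(x))\Big|\le2\epsilon\quad\text{for all }x,q.$$
*Thus $(mT/\epsilon)^{O(1)}$ repetitions of the collection achieve error $3\epsilon$ with a linear decoder. Moreover, $\gamma_{2\epsilon}(k)\le(mT/\epsilon)^C$.*

*Proof.* Fix a finite $X'\subseteq X$. Let $n=\lceil(mT/\epsilon)^{C_0}\rceil$ for a large constant $C_0$.

*Step 1: weights.* Following Kiefer and Wolfowitz [16], choose a distribution $\lambda$ on $X'$ that maximizes $\mathbb E\sum\ln\lambda(h_l=c)$. The sum is over the buckets $(l,c)$ that meet $X'$. The derivative in the direction of any point mass is nonpositive. This gives (3) with $z_l=h_l$, $\omega(l,c)=\lambda(h_l=c)$ and $\kappa=m$.

*Step 2: padding.* Let $B=\lceil10^8m^7n^{5/6}\rceil$, fix $o\in X'$, and draw $y_1,y_2,\dots$ independently from $\lambda$. For each $i\le B$, list the points of a chain from $o$ to $y_i$, each with capacity $\lceil B/i\rceil$. Also list $w_1,\dots,w_{n_1}$ with capacity $B$. For large $C_0$,
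$$|G|\le(T+1)B(2+\ln B)+n_1B\le\epsilon n/4.$$
Let $i(l,c)$ be the first $i$ with $h_l(y_i)=c$. Given the hashes, its mean is $1/\omega(l,c)$.

*Step 3: changing one row at a time.* We claim that, with probability at least $0.97$, every counter with $i(l,c)\le B$ has a move $\alpha_{l,c}$ such that
$$A(\alpha_{l,c})=e_{l,c}-e_{l,h_l(o)},\qquad\operatorname{cost}(\alpha_{l,c})\le10^3m^6\,i(l,c)/B.\tag{5}$$

Consider the fine rows first. At a loss of $0.01$ in probability, we may assume that they are exactly uniform on $w_1,\dots,w_{n_1}$. Pick $t\in[n_1]$ uniformly. For a fine row $l$, let $a_{l,c}$ be the vector $A(w_t)$ with the value $h_l(w_t)$ replaced by $c$.

The event that $a_{l,c}$ is not spanned by $\{A(w_{t'}):t'\ne t\}$ is independent of $h_l(w_t)$. Its intersection with $\{h_l(w_t)=c\}$ has probability at most $4m^2/n_1$, by Lemma 5. So the event has probability at most $4m^2R_l/n_1$, and the sum over all fine counters is at most $0.01$. Outside these events, subtracting two representations realizes any transfer $e_{l,c}-e_{l,c'}$ in a fine row at cost at most $2n_1/B$.

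Now let $l$ be coarse. Follow the values of $h_l$ along chain $i(l,c)$ and erase loops. This selects fewer than $R_l$ steps $(a,b)$ whose vectors $e_{l,h_l(b)}-e_{l,h_l(a)}$ sum to $e_{l,c}-e_{l,h_l(o)}$. The selection depends only on $h_l$ and the $y_i$, so it is independent of the other rows. At most $m^2$ steps are selected over all counters. Hence, except with probability $0.01$, no step selected for one row is separated by another coarse row.

For each selected step, add a copy of $b$ and remove a copy of $a$. This costs at most $2m\,i(l,c)/B$. It also causes at most $m^2$ transfers in fine rows, which we undo at cost at most $2m^2n_1/B=800m^6/B$. This proves (5).

*Step 4: conclusion.* Suppose that distributions $\mu,\nu$ on $X'$ satisfy $K_\mu(q)-K_\nu(q)>4\epsilon$ and $\Delta(\mu,\nu)\le1/(100n)$. Couple the samples by Lemma 4. Each row of $\delta$ sums to zero, so the move $\sum\delta(l,c)\alpha_{l,c}$ changes the counters by exactly $A(\mathcal D_\mu-\mathcal D_\nu)$. When (5) holds, (1) bounds the distance in (2) by
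$$10^3m^6\sum_{l,c}|\delta(l,c)|\,i(l,c)/B.$$
If a required index $i(l,c)$ exceeds $B$, this bound exceeds 1 and remains valid.

The $y_i$ are independent of the hashes and samples. So on the event (4), the bound has conditional mean below $0.01$. The left side of (2) is then at most $0.03+0.03+0.01$, a contradiction.

Thus Lemma 3 applies to $z=h_l$ with $l$ uniform, $Z=m$ and $\eta=1/(100mn)$. Dividing its weights by $L$ proves the theorem on $X'$. The bounds do not depend on $X'$, so weak-* compactness of bounded sets in $L^\infty$ gives weights that work on all of $X$. The statement about repetitions follows from Chebyshev's inequality. ∎

### 4.3 RACE with Arbitrary Hash Families

Without regularity, it may be impossible to change one row alone. For example, different rows may satisfy fixed linear relations. We expose such relations by conditioning on auxiliary copies of the sketch, using the pinning argument of Montanari [17] and Raghavendra and Tan [18].

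**Theorem 2 (Bounded Range).** *There is an absolute constant $C$ with the following property. Let a collection have $m$ counters and all ranges at most $R$. If it is $(\epsilon,N)$-accurate with $N\ge(m/\epsilon)^{CR}$, then $\gamma_{2\epsilon}(k)\le(m/\epsilon)^{CR}$.*

*Proof.* We may assume that $X$ is finite. Set $n=\lceil(m/\epsilon)^{C_0R}\rceil$ and
$$\zeta=\epsilon/100,\qquad t_0=\lceil10^6m\ln(n+1)\rceil,\qquad b=\lceil4(mt_0)^2/\zeta\rceil,$$
$$S=m(2b+3)^R,\qquad\kappa=S/\zeta+3b,\qquad B=\lceil3\cdot10^4(b+1)\kappa n^{5/6}\rceil.$$
Here $\kappa\le(m\ln n/\epsilon)^{O(R)}$. For large $C_0$, therefore, $n\ge(300\kappa^2)^3$ and $B(b+2+\ln B)\le\epsilon n/4$.

Let $\lambda$ be a distribution on $X$, to be chosen below. Draw $w_1,\dots,w_b,y_1,y_2,\dots$ independently from $\lambda$. The padding lists each $w_t$ with capacity $B$, and each $y_i$ with $i\le B$ with capacity $\lceil B/i\rceil$.

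Independently, draw copies $A^{(1)},\dots,A^{(t_0)}$ of the collection and a uniform $\tau\in\{0,\dots,t_0-1\}$. Let $W_t$ consist of the first $t$ copies, and put $W=W_\tau$. Call $\mathcal E=(\lambda,w_1,\dots,w_b,W)$ the *environment*. It is independent of the actual hashes.

*Step 1: pinning.* In this step, all laws and information quantities are over the multiplicities of $G$, with the list and all hashes fixed. Let $P$ be the law of $(W(G),A_1(G),\dots,A_L(G))$. Let $\widetilde P$ have the same marginal for each pair $(W(G),A_l(G))$, but make the rows independent given $W(G)$. Put $\xi=\mathrm{TV}(P,\widetilde P)$. Then
$$\mathrm{KL}(P\,\|\,\widetilde P)=\sum_lI\big(A_l(G);A_{<l}(G)\mid W(G)\big).$$
The rows are independent, so exchanging the hashes of $A_{<l}$ with those of $A^{(t+1)}_{<l}$ preserves the joint law of all hashes. Hence
$$\mathbb E\,I\big(A_l(G);A_{<l}(G)\mid W_t(G)\big)\le\mathbb E\,I\big(A_l(G);A^{(t+1)}(G)\mid W_t(G)\big).$$
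By the chain rule, the right side sums over $t$ to at most $\mathbb EH(A_l(G))\le R_l\ln(n+1)$. Pinsker's inequality now gives $\mathbb E\xi\le\sqrt{m\ln(n+1)/(2t_0)}\le10^{-3}$, for every $\lambda$.

*Step 2: new labels.* Call $x$ *spanned* if $W(x)=\sum_t\alpha_t(x)W(w_t)$ with all $\alpha_t(x)\in\{0,\pm1\}$. Fix these coefficients as a function of $\mathcal E$. For spanned $x$, define
$$\bar x=x-\sum_t\alpha_t(x)w_t,\qquad z_l(x)=A_l(\bar x),$$
where $\bar x$ is a formal integer combination of points. Note that $W(\bar x)=0$. The entries of $z_l(x)$ are integers of magnitude at most $b+1$, so the $z_l$ have at most $S$ labels in total. Given $\mathcal E$, they are independent. Give label $(l,u)$ the weight $\omega(l,u)=\lambda\{x\text{ spanned}:z_l(x)=u\}$.

Call $x$ *good* if it is spanned and $\sum_l\mathbb E_{h_l}[1/\omega(l,z_l(x))]\le S/\zeta$. Otherwise call it *bad*. A fresh sample $x\sim\lambda$ is unspanned with probability at most $\zeta$, by Lemma 5 and exchangeability. The sum in the definition has $\lambda$-integral at most $S$ over the spanned points. So $x\sim\lambda$ is bad with probability at most $2\zeta$.

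This holds for every $\lambda$. By the minimax theorem, we can choose $\lambda$ at random so that every fixed $x$ is bad with probability at most $3\zeta$. This choice involves no dataset or query.

On the good points, use the labelings $z_1,\dots,z_L$ together with $\alpha_1,\dots,\alpha_b$. The latter are deterministic given $\mathcal E$, and we give their labels weight 1. There are at most $\kappa$ labels, and (3) holds. Let $\phi$ fix the good points and send all bad points to one good point.

*Step 3: the labels detect every density gap.* Suppose that $K_\mu(q)-K_\nu(q)>4\epsilon$. By Markov's inequality, with probability at least $1/2$ the environment satisfies
$$(\mu+\nu)(\text{bad})\le\epsilon\qquad\text{and}\qquad\mathbb E[\xi\mid\mathcal E]\le0.01.$$
Fix such an environment. The images $\mu',\nu'$ of $\mu,\nu$ under $\phi$ have density gap above $3\epsilon$. We claim that $\Delta(\mu',\nu')>1/(100n)$.

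If not, couple the samples by Lemma 4. Write $\mathcal D_{\mu'}-\mathcal D_{\nu'}=V+\alpha$, where $V$ is the signed sum of $\bar x$ over the samples and $\alpha$ is a move on the $w_t$. The cost of $\alpha$ is at most $\sum|\delta|/B$, summed over the labels of $\alpha_1,\dots,\alpha_b$.

Let $i(l,u)$ be the first $i$ such that $y_i$ is spanned and $z_l(y_i)=u$. Its conditional mean is $1/\omega(l,u)$. The move $V_l=\sum_u\delta(l,u)\,\bar y_{i(l,u)}$ satisfies
$$W(V_l)=0,\qquad A_l(V_l)=A_l(V),\qquad\operatorname{cost}(V_l)\le\frac{b+1}B\sum_u|\delta(l,u)|\,i(l,u).$$
As before, if a required index exceeds $B$, the last bound exceeds 1 and the estimates below hold trivially.

By (1), shifting $(W(G),A_l(G))$ by $(0,A_l(V))$ changes its law by at most $\operatorname{cost}(V_l)$. Under $\widetilde P$ the rows are conditionally independent. So shifting all rows at once changes $\widetilde P$ by at most $\sum_l\operatorname{cost}(V_l)$. Returning to $P$, the distance in (2) is at most
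$$2\xi+\sum_l\operatorname{cost}(V_l)+\operatorname{cost}(\alpha).$$
On the event (4), the costs have conditional mean at most $300(b+1)\kappa n^{5/6}/B\le0.01$. The left side of (2) is then at most $0.03+0.02+0.01$. This contradiction proves the claim.

Finally, draw an environment, pick one of its $L+b\le\kappa$ labelings uniformly, and compose it with $\phi$. If there are no good points, use a constant labeling. The resulting $z$ satisfies Lemma 3 with $Z\le\kappa$ and $\eta=1/(200n\kappa)$. ∎

Fix a constant $R\ge3$; the memory-optimal rehashing range in [1] is 3. Call a collection *admissible* if it is standard or all its ranges are at most $R$. From now on, constants may depend on $R$. Lemma 1 and Theorems 1 and 2 give the converse to Proposition 1.

**Corollary 1 (RACE Memory Bound).** *Every $(\epsilon,N)$-accurate collection with ranges at most $R$ satisfies*
$$m\ge\epsilon\,\min\{N,\gamma_{2\epsilon}(k)\}^{c}$$
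*for a constant $0<c\le1$. When $X$ is a sphere centered at the origin of $\mathbb R^d$, $d\ge2$, this holds for every admissible collection.*

### 4.4 Approximation of Arbitrary Kernels

**Lemma 6 (Degree Bound).** *Let $k(x,q)=F(\langle x,q\rangle)$ on the unit sphere of $\mathbb R^d$, with $F$ continuous and $d\ge3$. For every interval $I\subseteq[-3/4,3/4]$,*
$$E_j(F;I)\le\epsilon+2\gamma_\epsilon(k)\,(1+j/d)^{-d/12}.$$

*Proof.* Take a factorization with bound $\gamma$. By rounding to a fine net, we may assume that $u$ and $v$ are measurable, at an arbitrarily small increase in error. Let $\bar F(t)$ be the average of $\langle u_x,v_q\rangle$ over pairs with $\langle x,q\rangle=t$. It approximates $F$ with the same error.

By the Funk–Hecke formula [19], $\bar F=\sum_ia_iP_i$. Here $P_i$ is the Gegenbauer polynomial normalized by $P_i(1)=1$, and $a_i$ is the inner product of the degree-$i$ harmonic components of $u$ and $v$. Cauchy–Schwarz gives $\sum|a_i|\le\gamma$.

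Laplace's formula [19] states that $P_i(t)=\mathbb E(t+\sqrt{t^2-1}\,U)^i$, where $U$ is a coordinate of a uniform point on $S^{d-2}$. The variable $Y=1-U^2$ has law $\mathrm{Beta}(\frac{d-2}2,\frac12)$, so $\Pr[Y\le y]\le y^{(d-2)/2}$. For $i\ge j$ and $t\in I$,
$$|P_i(t)|\le\mathbb E\big(1-(1-t^2)Y\big)^{j/2}\le y^{(d-2)/2}+e^{-7jy/32}.$$
Take $y=(1+j/d)^{-1/2}$, for which $jy\ge d\ln(1+j/d)$. Both terms are then at most $(1+j/d)^{-d/12}$. Truncating the series below degree $j$ proves the lemma. ∎

A profile $f:[0,\infty)\to[0,1]$ has *edge order* $s\ge1$ if it is smooth on $[0,1]$, has a zero of order exactly $s$ at 1, and vanishes beyond 1. The Epanechnikov, triangular and cosine kernels have $s=1$. The biweight kernel has $s=2$, and the triweight and tricube kernels have $s=3$.

**Theorem 3 (Compactly Supported Kernels).** *Let $k(x,q)=f(\|x-q\|)$, where $f$ has edge order $s$. Let $\epsilon$ be sufficiently small, $J=\epsilon^{-1/s}$ and $d\ge3$. Constants may depend on $f$.*

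1. *Every admissible collection that is $(\epsilon,N)$-accurate on the unit sphere of $\mathbb R^d$ has*
$$m\ge\epsilon^2\min\{N^c,\ (1+J/d)^{cd}\}.$$
2. *A standard collection of range 3 with $2^{O(J)}$ counters is $(\epsilon,N)$-accurate on $\mathbb R^d$ for every $N$.*
3. *For $f(r)=(1-r^2)_+^s$ on the unit sphere, $\epsilon^{-2}(1+J/d)^{O(d)}$ counters in rows of range at most 3 suffice for every $N$.*

*In particular, the optimal admissible size is $2^{\Theta(J)}$ when $d\ge J$ and $N\ge2^J$.*

*Proof.* (1) On $I=[1/4,3/4]$, the function $F(t)=f(\sqrt{2-2t})$ is a nonzero multiple of $(t-\frac12)_+^s$ plus a function with Lipschitz $s$-th derivative. By Section 2.3, $E_j(F;I)=\Omega(j^{-s})$. Choose $j=\Theta(J)$ with $E_j(F;I)\ge4\epsilon$. Lemma 6 gives $\gamma_{2\epsilon}(k)\ge\epsilon(1+j/d)^{d/12}$, and Corollary 1 gives the bound.

(2) We use the linear combinations of [1], with best approximations in place of Taylor series. The function $\psi$ is smooth on $[0,\infty)$, and $\psi'(r)=-\sqrt{2/\pi}\,(1-e^{-1/(2r^2)})<0$. So $f\circ\psi^{-1}$ has a Lipschitz derivative of order $s-1$ on $[0,1]$. It is therefore within $\epsilon/2$ of a polynomial $\sum_pa_pz^p$ of degree $O(J)$, with $\sum|a_p|=2^{O(J)}$.

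A Euclidean row of power $p$, bandwidth 1 and range 3 gives the estimate $\frac32\big(A[l,h_l(q)]/|\mathcal D|-\frac13\big)$. It is bounded by 1 and unbiased for the density with kernel $\psi^p$. Averaging $2^{O(J)}/\epsilon^2=2^{O(J)}$ rows for each power suffices.

(3) For $d\ge J$, use part 2. Otherwise, approximate $(2t-1)_+^s$ within $\epsilon/2$ by a polynomial of degree $j=O(J)$. The resulting kernel is bounded by 2 and has rank at most $\binom{d+j}d=(1+J/d)^{O(d)}$. Apply the rank bound of Section 2.2 and Proposition 1. ∎

**Theorem 4 (Kernels with Small Sketches).** *Let $f:[0,\infty)\to[0,1]$ be Hölder continuous, with $f(r)=O(r^{-a})$ for some $a>0$. The following are equivalent.*

1. *There is a constant $C$ such that, for all small $\epsilon$ and all $d$ and $N$, an admissible collection with at most $\epsilon^{-C}$ counters is $(\epsilon,N)$-accurate for $f(\|x-q\|)$ on $\mathbb R^d$.*
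2. *The profile $f$ extends to a bounded analytic function on a sector $|\arg r|<\vartheta$, for some $\vartheta>0$.*

*Proof.* Assume (1). By Corollary 1, $\gamma_\epsilon\le\epsilon^{-C'}$ on every sphere centered at the origin, uniformly in the dimension and the radius $\rho$. Apply Lemma 6 to $F_\rho(t)=f(\rho\sqrt{2-2t})$, with $d=j$ and $\epsilon=2^{-cj}$ for a small $c$. This shows that $E_j(F_\rho;[-\frac12,\frac12])$ decays geometrically, uniformly in $\rho$.

So $F_\rho$ extends analytically to a fixed ellipse with a fixed bound. Substituting $t=1-r^2/(2\rho^2)$ extends $f$ to the disc $|r-\sqrt2\rho|<c'\rho$ with the same bound. These extensions agree on overlaps, and the discs cover a sector.

Assume (2). The function $\varphi(u)=f(e^{u/2})$ is bounded and analytic on $|\operatorname{Im}u|<2\vartheta$, and decays exponentially along the positive real axis. Apply the two-constants theorem on half-discs of radius $3\vartheta/2$ centered on that axis. It shows that, for some $\zeta>0$, the function $e^{\zeta u}\varphi(u)$ decays exponentially at both ends of the strip $|\operatorname{Im}u|\le\vartheta$. Fourier inversion and a contour shift give
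$$f(\sqrt v)=\int_{\mathbb R}\Psi(y)\,v^{-\zeta+iy}\,dy\quad(v>0),\qquad|\Psi(y)|=O(e^{-\vartheta|y|}).$$

By Hölder continuity, replacing $v$ by $v+\eta$ changes the left side by at most $\epsilon/2$, for some $\eta=\epsilon^{O(1)}$. Restricting the integral to $|y|\le O(\log(1/\epsilon))$ then costs at most another $\epsilon/2$. For $w=\zeta-iy$,
$$(v+\eta)^{-w}=\frac1{\Gamma(w)}\int_0^\infty t^{w-1}e^{-t\eta}\,e^{-tv}\,dt.$$
This is a mixture of the functions $e^{-tv}$. Its total variation is $\eta^{-\zeta}\Gamma(\zeta)/|\Gamma(w)|\le\eta^{-\zeta}e^{O(1+|y|)}$, by Stirling's formula.

Put $v=\|x-q\|^2$ and take real parts. The kernel is within $\epsilon$ of a signed mixture of Gaussian kernels with total variation $\epsilon^{-O(1)}$. Each Gaussian kernel has $\gamma_0=1$, so $\gamma_\epsilon\le\epsilon^{-O(1)}$ in every dimension. Proposition 1 gives (1). ∎

## 5 Discussion

### 5.1 Independence-Memory Tradeoff

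Theorem 3 is a limit of the RACE layout and does not apply to all data structures. On the unit sphere, an SRP code of $O(\epsilon^{-2})$ bits determines an Epanechnikov kernel value with expected error $\epsilon/10$. A sample of $O(\epsilon^{-2})$ codes therefore estimates the density. Running $\ell_1$ samplers [20] on the codes turns this into a linear sketch of size polynomial in $1/\epsilon$ and $\log N$. The rows of that sketch share randomness, which lets many counters describe the same sampled point.

### 5.2 Large Ranges

Theorems 1 and 2 each restrict the hashes, and some restriction is necessary. Let $k(x,q)=\mathbf 1[x\in q]$ for $x\in[U]$ and $q\subseteq[U]$.

**Theorem 5 (Irregular Hashes).** *This kernel has $\gamma_{1/4}(k)\ge\sqrt U/4$. Yet a RACE collection with $U^{o(1)}$ counters is $(1/8,N)$-accurate for every $N$.*

*Proof.* Choose $q$ uniformly, and let $s_x=\pm1$ indicate whether $x\in q$. Any factorization with error $1/4$ gives
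$$U/2=\mathbb E\sum_xs_xk(x,q)\le U/4+\gamma\,\mathbb E\Big\|\sum_xs_xu_x\Big\|\le U/4+\gamma\sqrt U.$$

For the sketch, let $\mu$ be the empirical distribution. Put $\ell=\lceil\log_2(100U)\rceil$, and let $\eta=\Theta(1/\ell)$ be a sufficiently small power of two. For $w=2^{-1},\dots,2^{-\ell}$, define $\chi_w(a)=\min\{(a-w)_+,w\}$. The quantities $K_w=\sum_{x\in q}\chi_w(\mu(x))$ sum to $\mu(q)\pm0.01$. It suffices to estimate each within $5\eta$.

*Estimating from random buckets.* Fix $w$ and let $B=\max\{1,\eta^4/w\}$. Optimal strong extractors [21] provide $\operatorname{polylog}U$ maps $g:[U]\to[B]$ with the following property. Every distribution with atoms at most $w/\eta$ is mapped within distance $\eta$ of uniform, on average over $g$.

Call a bucket *full* if its $\mu$-mass exceeds $1/(\eta B)$. At most an $\eta$ fraction of buckets are full. So the measure $\chi_w(\mu(\cdot))$ puts mass at most $2\eta$ on full buckets, on average over $g$. This is immediate if its total mass is below $\eta$, and otherwise follows from the extractor property.

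As in [22], let $S_1,\dots,S_r$ be the residue classes modulo the first $\lceil\eta^{-6}\log_2U\rceil$ primes, so $r=\operatorname{polylog}U$. Two distinct points share at most $\log_2U$ classes. Hence the counts of the $S_i$ inside a bucket give its mass exactly, and each frequency within $\eta^6$ times that mass. In a bucket that is not full, this gives estimates $\hat\mu(x)=\mu(x)\pm\eta w$.

For a random $g$ and a random bucket, output $B\sum\chi_w(\hat\mu(x))$, summed over the points of $q$ in the bucket. Output 0 if the bucket is full. Only points with $\mu(x)\ge w/2$ contribute, and there are at most $2/w$ of them overall. So the output lies in $[0,2/\eta]$ and has mean $K_w\pm4\eta$. Thus $\operatorname{polylog}U$ independent draws for each $w$ suffice.

*Reading a bucket with one random row.* We use polynomial designs [23]. Let $t=\lceil\sqrt{\log U}\rceil$, and take a field $\mathbb F$ of size $U^{o(1)}$ with $|\mathbb F|\ge r$ and $|\mathbb F|^t\ge B$. Identify $1,\dots,r$ with distinct field elements, and the buckets with distinct polynomials of degree below $t$. Let $P_x$ be the polynomial of $g(x)$. Deterministic rows of range 2 count the sets $\{x\in S_i:P_x(i)=v\}$, for every $w,g,i,v$.

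A random row picks $g$ and a bucket $P$. It hashes $x$ to the set $\{i:x\in S_i,\ P_x(i)=P(i)\}$ if $P_x\ne P$, and to $\emptyset$ otherwise. These sets have size below $t$, so the range is at most $(r+1)^t=U^{o(1)}$.

Take the deterministic count for $(i,P(i))$, and subtract the number of points whose hash contains $i$. What remains is the count of $S_i$ inside bucket $P$, as required. ∎

### 5.3 Limitations

We have not optimized the exponents, so the bounds describe asymptotic growth and say little at moderate $\epsilon$. The size $m$ includes empty counters, so the results do not bound the sparse storage used in the experiments of [1]. We also leave open whether irregular hashes of large range can beat Theorem 3 for the Epanechnikov kernel.

## 6 Conclusion

For RACE collections of bounded range on long streams, the approximate factorization norm determines the number of counters up to polynomial losses and a constant factor in the error, whatever the decoder. The lower bound extends to standard collections of any range on spherical data. In these models, the proposal of Coleman and Shrivastava succeeds at polynomial cost for exactly those Hölder continuous, polynomially decaying profiles that are bounded and analytic in a sector. For the Epanechnikov kernel in high dimension, the cost is $2^{\Theta(1/\epsilon)}$.
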